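# CFR under Balanced Orders: A Sharp Test for Worst-Case Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) can process public chance outcomes one at a time in a deterministic order. Guo and Ye (2026) showed that if every epoch visits each outcome once, alternating CFR and CFR+ have exploitability $O(\sqrt{\log T/T})$ on every fixed run. We prove that the logarithm is necessary, and determine all lower bounds of this kind. For any nondecreasing, doubling bound $D(T)$ on prefix discrepancy, a curve is asymptotically a lower bound on the exploitability of some run, up to constants, if and only if it passes an explicit sum-of-squares test. One zero-sum game with rational payoffs and nine public outcomes realizes every passing curve, from zero initial regrets. Two different thresholds follow. Convergence is guaranteed exactly when $D(T)=o(\sqrt{T/\log T})$. Convergence along a subsequence is guaranteed when $D(T)=o(\sqrt T)$ and can fail at $\sqrt T$. Our orders are designed for the game. The one that attains the logarithm differs from a persistent cyclic order in only $O(T^{3/4})$ of its first $T$ epochs; the strictly persistent case remains open.

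## 1 Introduction

CFR solves imperfect-information games by running regret matching at every information set (Zinkevich et al., 2007; Tammelin, 2014). A round becomes cheaper when it evaluates only one outcome of a public chance event. If outcomes are scheduled to keep their counts balanced, the feedback is no longer conditionally unbiased, and the usual sampling analysis does not apply.

Guo and Ye (2026) bound the resulting error by the product of the order's prefix discrepancy $D_T$ and the learner's path length $P_T$. They also prove $P_T=O(\sqrt{T\log T})$ on every run. Exact balance therefore gives the rate $\sqrt{\log T/T}$. Their asymptotic lower bound is a nonconvergent run of regret matching+ with $D_T=\Theta(\sqrt T)$. As they note, it covers neither exact balance nor signed regret matching. It is thus unclear whether balance really costs anything relative to the $T^{-1/2}$ guarantee of exact feedback, and where convergence first fails.

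A single two-action row suggests the answer. Feed it advantages $+a$ and $-a$ in turn while its regret norm is $R$. Its strategy moves by about $\theta=a/R$ per round, and $\log R$ grows by about $\theta^2/2$. Over $T$ rounds the norm has room to grow by a power of $T$, which would permit $\theta\asymp\sqrt{\log T/T}$. Sustaining that speed requires $a$ to grow geometrically, in step with $R$. A fixed game has fixed payoffs, so the changing amplitude must be stored in the learner itself.

Our construction stores it in a row below the oscillating one. Counterfactual values omit a player's own reach, so the lower row drives its parent without being pushed back. Occasional reorderings inside an epoch adjust the stored value. The opponent has an action that is profitable against the oscillation on average, but the order evaluates it only when it loses.

We obtain three results. **(i)** A sum-of-squares test characterizes the attainable lower bounds on exploitability for every doubling discrepancy envelope (Theorem 1). **(ii)** The logarithm is necessary for worst-case exactly balanced orders, and the discrepancy thresholds for full and subsequential convergence are different (Corollaries 1 and 2). **(iii)** With uniform weights and worst-case planners, the budget term in the Debit-Budgeted CFR guarantee is tight for budgets $\sqrt T\log^\gamma T$ with $0<\gamma\le1/2$, and stops growing beyond $\gamma=1/2$ (Corollary 3).

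## 2 Balanced Orders as a Steering Problem

**Game and feedback.** Consider a finite two-player zero-sum perfect-recall game with one additive public cut of $N$ labels. Write player zero's payoff as $u=N^{-1}\sum_j u_j$. Here $u_j$ scales the terminals below label $j$ by $N$, drops those below other labels, and keeps the rest. An *order* is a sequence $j_1,j_2,\dots$ of labels. In round $t$, player zero updates on the counterfactual values of $u_{j_t}$ at $(x_t,y_t)$. Player one then updates on those of $-u_{j_t}$ at $(x_{t+1},y_t)$. The prefix discrepancy is

$$D_T=\max_{t\le T}\max_j\bigl|N\,\#\{s\le t:j_s=j\}-t\bigr|.$$

An order is *exactly balanced* if it is a concatenation of permutations of the labels, called epochs.

**Learners and output.** A *row* is an information set. All regrets start at zero, and a row with no positive regret plays uniformly. *CFR* uses signed regret matching (RM) and weights $w_t=1$. *CFR+* uses regret matching+ (RM+) and weights $w_t=t^p$ for any fixed $p\ge0$. Let $W_T=\sum_{t\le T}w_t$, let $(\bar x,\bar y)$ be the weighted average of the realization plans $(x_t,y_t)$, and put

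$$\operatorname{expl}_T=\tfrac12\Bigl[\max_xu(x,\bar y)-\min_yu(\bar x,y)\Bigr].$$

**The known transfer bound.** Let $\nu_t$ be the total $\ell_1$ change of all row strategies in round $t$, and let $P_T=\sum_{t\le T}\nu_t$. The weighted master bound in the appendix of Guo and Ye (2026), with their regret envelopes, gives for both learners

$$\operatorname{expl}_T=O\!\left(\frac{\sqrt T+D_T+(1+D_T)P_T}{T}\right).\tag{1}$$

The constant in (1) depends only on the game and $p$. Constants in Section 3 may also depend on the run, as they do in Guo and Ye's convergence rate.

## 3 The Sum-of-Squares Test

An *envelope* is a nondecreasing function $D:\mathbb N\to[1,\infty)$ with $D(2T)=O(D(T))$. For a bounded function $f:\mathbb N\to[0,\infty)$, define

$$\lambda_k=\frac{2^k}{D(2^k)^2}\ \max_{2^k\le T<2^{k+1}}f(T)^2 .$$

We say that $f$ *passes the test for $D$* if

$$\boxed{\ \sum_{k=0}^{K}\lambda_k=O(K).\ }\tag{2}$$

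**Theorem 1 (Attainable exploitability curves).**

(a) For every game, envelope $D$, and order with $D_T=O(D(T))$, the exploitability of CFR and of CFR+ passes the test for $D$.

(b) There is one game $\Gamma$, with rational payoffs and nine labels, with the following property. For either learner, every envelope $D$, and every $f$ passing the test for $D$, there are an order with $D_T\le8D(T)$ and a constant $c>0$ such that

$$\operatorname{expl}_T\ge c\,f(T)\qquad\text{for all sufficiently large }T.$$

If $D\equiv1$, the order is exactly balanced, and all but $O(T^{3/4})$ of its first $T$ epochs use the same permutation.

Part (b) is proved in Sections 4 and 5.

**Proof of (a).** We first recall the potential argument in Guo and Ye's path lemma. Let $q\neq0$ and $q'$ be the positive parts of a row's regrets before and after an update. The regret increment is orthogonal to $q$, so $\langle q,q'\rangle\ge\|q\|_2^2$ under both recurrences. Hence

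$$\left\|\frac{q'}{\|q'\|_2}-\frac q{\|q\|_2}\right\|_2^2\le2-\frac{2\|q\|_2}{\|q'\|_2}\le2\log\frac{\|q'\|_2}{\|q\|_2}.$$

Normalizing nonnegative unit vectors onto the simplex is Lipschitz. Each row leaves $q=0$ at most once, and $\|q\|_2=O(T)$ at time $T$. Telescoping gives

$$\sum_{t\le T}\nu_t^2=O(\log T).\tag{3}$$

For $f=\operatorname{expl}$, Equation (1) gives $\lambda_k=O(1+2^{-k}P_{2^{k+1}}^2)$. As in Hardy's inequality, Cauchy–Schwarz gives $P_T^2\le2\sqrt T\sum_{t\le T}\sqrt t\,\nu_t^2$. Therefore

$$\sum_{k\le K}2^{-k}P_{2^{k+1}}^2
=O\Bigl(\sum_{t\le2^{K+1}}\nu_t^2\sqrt t\sum_{k:\,2^{k+1}\ge t}2^{-k/2}\Bigr)
=O\Bigl(\sum_{t\le2^{K+1}}\nu_t^2\Bigr)=O(K).\qquad\square$$

### 3.1 The logarithm and the two thresholds

**Corollary 1 (The logarithm is necessary but rare).** For either learner, some exactly balanced order in $\Gamma$ satisfies

$$\limsup_{T\to\infty}\frac{\operatorname{expl}_T}{\sqrt{\log T/T}}>0,\qquad \limsup_{T\to\infty}\frac{P_T}{\sqrt{T\log T}}>0 .$$

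On any exactly balanced run in any game, only $O(K/L^2)$ of the first $K$ dyadic intervals contain a $T$ with $\operatorname{expl}_T\ge L/\sqrt T$.

**Proof.** Take $D\equiv1$. Set $f(2^k)=\sqrt{k/2^k}$ when $k$ is a power of two, and $f=0$ elsewhere. The sum in (2) is at most $2K$, so Theorem 1(b) gives the first inequality. The second then follows from (1). The last claim follows from Theorem 1(a) and Markov's inequality. $\square$

**Corollary 2 (Sharp discrepancy thresholds).** Fix either learner and an envelope $D$. Consider all games and all orders with $D_T=O(D(T))$.

(a) All these runs have $\operatorname{expl}_T\to0$ if and only if $D(T)=o(\sqrt{T/\log T})$.

(b) All have $\liminf_T\operatorname{expl}_T=0$ if and only if $K^{-1}\sum_{k\le K}2^k/D(2^k)^2$ is unbounded. This holds when $D(T)=o(\sqrt T)$ and fails when $D(T)=\sqrt T$.

**Proof.** Sufficiency in (a) already follows from Guo and Ye's bounds, since (1) and (3) give $\operatorname{expl}_T=O(D(T)\sqrt{\log T/T})$. If the condition fails, then $2^k/D(2^k)^2=O(k)$ along an infinite sequence of indices. Thin that sequence so that each index is at least twice its predecessor. The indicator of the corresponding times $2^k$ passes the test, and Theorem 1(b) gives a nonconvergent run. For (b), apply both parts of Theorem 1 to $f\equiv1$. $\square$

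Between the thresholds, every run becomes arbitrarily accurate at some checkpoints, yet it may return to constant exploitability infinitely often.

## 4 A Steerable Nine-Label Game

### 4.1 Two-action rows

For a row with actions $\pm$ and regrets $r_\pm$, put

$$d=\tfrac12(r_+-r_-),\qquad\sigma=\tfrac12(r_++r_-),\qquad R=\sqrt{d^2+\sigma^2}.$$

Let $m\in[-1,1]$ be its mean action. If its counterfactual action values are $\bar v\pm v$, call $v$ its *input*. The regret increments are $(1-m)v$ and $-(1+m)v$.

The row is *interior* if $\sigma>|d|$, in which case $m=d/\sigma$. While it remains interior, RM and RM+ coincide, and

$$d'=d+v,\qquad\sigma'=\sigma-mv,\qquad R'^2=R^2+(1+m^2)v^2,\qquad m'-m=\frac{(1+m^2)v}{\sigma'}.\tag{4}$$

An interior row stays interior whenever $|d|,|d+v|\le R/10$, because then $\sigma'\ge0.9R$.

### 4.2 The core game

Player zero acts at row $B$. After action $+$ she acts at row $C$, and after action $-$ at row $E$. Put $\pi_\pm=(1\pm m_B)/2$. A private coin sends player one to row $A$ or row $V$. At $V$ he *challenges*, with probability $z$, or *passes*. Neither player observes the other. Finally, a uniform public label is drawn.

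The table defines the payoffs. Each is bilinear in the realization plans, and is realized in the tree by dividing its coefficients by the relevant private-coin probabilities. Primes denote values after player zero's update.

| Label | $u_j$ | Input to $A$ | Input to $B$ | Input to $C$ | Input to $E$ |
|---|---|---|---|---|---|
| $\mathsf a^\pm$ | $\mp m_A$ | $\pm1$ | $0$ | $0$ | $0$ |
| $\mathsf b^\pm$ | $\pm m_Am_B$ | $\mp m_B'$ | $\pm m_A$ | $0$ | $0$ |
| $\mathsf c^\pm$ | $\pm m_A\pi_+m_C$ | $\mp\pi_+'m_C'$ | $\pm m_Am_C/2$ | $\pm m_A$ | $0$ |
| $\mathsf s^\pm$ | $\pm(\pi_+m_C+\pi_-m_E)$ | $0$ | $\pm(m_C-m_E)/2$ | $\pm1$ | $\pm1$ |
| $\mathsf o$ | $-zm_B$ | $0$ | $-z$ | $0$ | $0$ |

Row $V$ receives feedback only at label $\mathsf o$, where challenging has advantage $m_B'$. The paired labels cancel in the true game, leaving $u=-zm_B/9$. Our aim is to make $m_B$ positive on average and negative at every occurrence of $\mathsf o$.

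**Lemma 1 (Initialization from zero).** Fix RM or RM+, a permutation for the first epoch, and rational interior states for $A,B,C,E$. The core game has a finite rational extension with the same labels such that, starting from zero regrets:

1. After the first epoch, $A,B,C,E$ have the prescribed states and $V$ passes with probability one.
2. In every later round, the five core rows receive exactly their core feedback, and no added row changes its strategy.
3. Every added payoff is a cost that depends only on its owner's moves and on chance. The owner can avoid all such costs without changing any core action.

The proof is in Appendix A. By item 3, player one can deviate to always challenging at no added cost. Hence, with bars denoting weighted averages,

$$\operatorname{expl}_T\ge(1-\bar z)\,\bar m_B/18.\tag{5}$$

### 4.3 Cycles and amplitude profiles

For signs $\xi,\zeta$, define the *active* words and the *idle* word

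$$\mathsf a^+\,\mathsf c^{\xi}\,\mathsf b^{\zeta}\,\mathsf a^-\,\mathsf c^{-\xi}\,\mathsf b^{-\zeta}
\qquad\text{and}\qquad
\mathsf a^+\,\mathsf a^-\,\mathsf c^{+}\,\mathsf b^{+}\,\mathsf c^{-}\,\mathsf b^{-}.$$

A *cycle of size $n$* consists of the *probe* $\mathsf o^n$, the *sweep* $(\mathsf s^+)^n(\mathsf s^-)^n$, and then $n$ words. It contains each label $n$ times, so its prefix discrepancy is at most $8n$. A cycle of size one is a permutation.

We will fix a small rational $\varepsilon>0$ and then a large integer $M$. Apply Lemma 1 with the states

$$(d_A,\sigma_A)=(d_E,\sigma_E)=(0,M^{10}),\qquad(d_C,\sigma_C)=(\varepsilon M,M^{10}),\qquad(d_B,\sigma_B)=(-4M^{-10},M).\tag{6}$$

The *clock* $\tau$ equals $\tau_0=M^{20}$ plus the number of rounds played after the first epoch. A *profile* is a function $\beta:[\tau_0,\infty)\to[\varepsilon,\infty)$ satisfying

$$\beta(\tau_0)=\varepsilon,\qquad
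\Bigl|\log\frac{\beta(\tau')}{\beta(\tau)}\Bigr|\le\frac14\Bigl|\log\frac{\tau'}\tau\Bigr|,\qquad
\int_{\tau_0}^\tau\beta(s)^2\,\frac{ds}s\le\varepsilon\log\tau.\tag{7}$$

Applying the last two conditions on $[\tau,2\tau]$ shows that $\beta(\tau)^2=O(\log\tau)$, with an absolute constant.

**Proposition 1 (Steering).** There are absolute constants $\varepsilon,M,c_0>0$ with the following property. Take any profile $\beta$ and any cycle sizes such that a cycle starting at clock $\tau$ has

$$1\le n\le\frac{\varepsilon\sqrt\tau}{1+\beta(\tau)}.$$

Write $\mu=n\beta(\tau)/\sqrt\tau$ for that cycle. The words can be chosen so that, after the first epoch:

1. Row $V$ always passes, and $m_B<0$ between cycles.
2. In each cycle, $m_B\ge c_0\mu$ in at least $n/2$ rounds, and $m_B\ge-c_0\mu/100$ in all rounds.
3. The motion in each round is $O((1+\beta(\tau))/\sqrt\tau)$.
4. Only $O(\tau^{3/4})$ active words occur before clock $\tau$.

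**Proof.** All implied constants in this proof are absolute, and in particular independent of $\varepsilon$ and $M$. We take $\varepsilon$ small relative to these constants and then $M$ large. Define the running quantities

$$h=\frac1{R_A},\qquad H=\beta(\tau)R_B,\qquad G=R_C^2-R_E^2,$$

$$e_B=\frac{d_B}h+4,\qquad e_C=\frac{d_C-H}h,\qquad e=\max\{|e_B|,|e_C|\}.$$

Thus $H$ is the desired value of $d_C$, and $e$ is the tracking error in units of $h$. Before each word, choose the idle word if $e\le2$. Otherwise choose the active word with $\xi$ opposite in sign to $e_C$ and $\zeta$ opposite in sign to $e_B$, breaking ties arbitrarily.

We prove by induction that, at the start of each cycle, $V$ passes, the other four core rows are interior, and

$$\tau/5\le R_A^2,R_C^2,R_E^2\le2\tau,\qquad M\le R_B\le\tau^{1/10},\tag{I1}$$

$$|d_A|\le1,\qquad d_E=0,\qquad e\le3,\tag{I2}$$

$$|G|\le H\sqrt\tau.\tag{I3}$$

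These hold in (6), where $e_B=0$, $|e_C|\le4\varepsilon$, and $G=\varepsilon^2M^2$.

Consider one cycle. Unless stated otherwise, quantities in estimates take their values at its start. Put $\delta=\tau^{-1/4}$. Then

$$h=\Theta(\tau^{-1/2}),\qquad H\ge\varepsilon M,\qquad H(1+\beta^2)\le\tau^{1/5},\qquad \mu\le\varepsilon.\tag{8}$$

*Step 1: the probe.* By (I2), $-7h\le d_B\le-h$. Challenging therefore loses, and $V$ keeps passing. Since $z=0$, no other core row changes.

*Step 2: the sweep.* Let $\Delta\in[H/2,2H]$ be the initial value of $d_C$. During the sweep, $d_E=S$ and $d_C=S+\Delta$, where $S$ rises from $0$ to $n$ and returns to $0$. Both rows stay interior, with norms $\Theta(\sqrt\tau)$ and means $O(\varepsilon)$. We have

$$\frac{d_C}{R_C}-\frac{d_E}{R_E}=\frac\Delta{R_C}-\frac{SG}{R_CR_E(R_C+R_E)},$$

with current values on both sides. As long as $|G|\le2H\sqrt\tau$, the last term is $O(\varepsilon H/\sqrt\tau)$. Moreover, $m=\phi(d/R)$ for $\phi(s)=s/\sqrt{1-s^2}$, and $1\le\phi'\le2$ on the relevant range. It follows that

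$$0<m_C-m_E=\Theta(H/\sqrt\tau).\tag{9}$$

By (4), each round changes $G$ by $m_C^2-m_E^2=O(\varepsilon H/\sqrt\tau)$. The accumulated change is therefore

$$O(\varepsilon nH/\sqrt\tau),\tag{10}$$

which is less than $H\sqrt\tau$. By induction over rounds, $|G|\le2H\sqrt\tau$ and (9) hold throughout the sweep.

Consequently, $d_B$ rises by $\Theta(H/\sqrt\tau)$ in each of the first $n$ rounds and falls in each of the last $n$. Its magnitude is $O(\mu R_B)=O(\varepsilon R_B)$, so $B$ stays interior. Also $R_B^2$ grows by

$$O(nH^2/\tau)=O(n\beta^2R_B^2/\tau).\tag{11}$$

We next show that $d_B$ nearly returns to its starting value. By (4) and the table, the sweep conserves $d_B+(\sigma_C-\sigma_E)/2$ exactly. At both ends of the sweep $S=0$, so

$$\sigma_C-\sigma_E=\frac{G-\Delta^2}{\sigma_C+\sigma_E}.$$

The numerator is $O(H\sqrt\tau)$ and changes by the amount (10). The denominator is $\Theta(\sqrt\tau)$. It changes by $O(n/\sqrt\tau)$, because $d_C,d_E$ return to their starting values and $R_C^2,R_E^2$ grow by $O(n)$. Thus the net change of $d_B$ is $O(nH/\tau)=O(n\delta h)$.

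By (7), (8), and (11), the probe and sweep change $H$ by $O(nH(1+\beta^2)/\tau)=O(n\delta h)$. They leave $A$ unchanged and restore $d_C$ and $d_E$. Hence they increase $e$ by at most $O(n\delta)$. Since $n\delta\le\varepsilon/\delta$, we have $e\le1/\delta$ before the first word.

*Step 3: one word.* Suppose a word starts with $\alpha=d_A\in[-1,1]$ and $e\le1/\delta$. In this step, $h$ and $R_B$ denote their values at the start of the word.

Row $A$ receives inputs of magnitude at most one, so $m_A=O(h)$ throughout the word. Rows $B$ and $C$ therefore receive inputs $O(h)$. This gives $d_B=O(\delta)$ and $d_C=O(\tau^{1/5})$ throughout. All rows stay interior, and

$$m_B,m_C=O(\delta),\qquad\sigma_A=\frac{1+O(\delta)}h,\qquad\sigma_B=(1+O(\delta))R_B,\qquad\sigma_C=\Theta(\sqrt\tau).$$

The word adds $O(1)$ to $R_A^2$ and $O(h^2)$ to $R_B^2$ and $R_C^2$. So all norms stay within a factor two of their cycle-start values through all $n$ words.

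Let $\chi=1$ for an active word. For the idle word, let $\chi=0$ and $\xi=\zeta=1$. The $\mathsf b$ and $\mathsf c$ labels give $A$ inputs $O(\delta)$. The first $\mathsf c,\mathsf b$ pair thus reads $m_A=(\alpha+\chi+O(\delta))h$, and the second reads $m_A=(\alpha+O(\delta))h$. The $\mathsf c$ labels give $B$ inputs $O(\delta h)$. Summing inputs shows that the word changes

$$d_C\ \text{ by }\ (\chi\xi+O(\delta))h,\qquad d_B\ \text{ by }\ (\chi\zeta+O(\delta))h.\tag{12}$$

To control $d_A$, put $\kappa=h/R_B$ and group its inputs in pairs.

- The two $\mathsf a$ inputs cancel.
- The two $\mathsf c$ inputs sum to $\xi$ times the change in $\pi_+m_C$ from just after the first $\mathsf c$ label to just after the second. By (4), this is $O(\delta h/R_B+h/\sqrt\tau)$. It is $O(\delta\kappa)$ because $R_B=O(\tau^{1/10})$.
- The two $\mathsf b$ inputs sum to $\zeta$ times the change in $m_B$ from just after the first $\mathsf b$ label to just after the second. In that interval $B$ receives the inputs $O(\delta h)$ and $-\zeta(\alpha+O(\delta))h$. By (4), the sum is $-(\alpha+O(\delta))\kappa$.

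The word therefore ends with $d_A=(1-\kappa)\alpha+O(\delta\kappa)\in[-1,1]$.

*Step 4: tracking.* A word changes $h$ by a factor $1+O(1/\tau)$, and changes $H$ by $O(H/\tau+\beta h^2)=O(\delta h)$. By (12), it changes $e_C$ by $\chi\xi+O(\delta)$ and $e_B$ by $\chi\zeta+O(\delta)$.

An idle word starts with $e\le2$ and increases $e$ by at most $O(\delta)$. An active word starts with $e>2$ and ends with error at most $\max\{e-1,1\}+O(\delta)\le e-1/2$. Thus the hypotheses of Step 3 persist. After $n$ words,

$$e\le\max\{3,\ 3+O(n\delta)-n/2\}=3.$$

This restores (I2).

*Step 5: norms.* Over the cycle, each of $R_A^2,R_C^2,R_E^2$ grows by an amount between $2n$ and $5n$, while the clock advances by $9n$. Their bounds in (I1) persist.

The words add $O(n/\tau)$ to $R_B^2$, which is absorbed in (11) because $H\ge1$. The cycle therefore increases $\log R_B$ by $O(\int_\tau^{\tau+9n}\beta(s)^2\,ds/s)$. Summing over all cycles so far and using (7) gives, at the new clock $\tau'=\tau+9n$,

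$$\log R_B\le\log(2M)+O(\varepsilon)\log\tau'\le\tfrac1{10}\log\tau'.$$

Since $R_B$ never decreases, (I1) follows.

By (7), $H\sqrt\tau$ grows by a factor of at least $(1+9n/\tau)^{1/4}\ge1+n/\tau$, and hence by at least $nH/\sqrt\tau$. The change in $G$ is (10) plus $O(n/\tau)$, which is smaller. This restores (I3) and closes the induction.

*Step 6: conclusions.* Item 1 was shown in Step 1. After $i$ rising rounds of the sweep, $d_B\ge-7h+\Omega(iH/\sqrt\tau)$. Since $H\ge\varepsilon M$ is large, this gives $m_B\ge c_0\mu$ for $n/2\le i\le n$, with an absolute $c_0$. Throughout the cycle $d_B\ge-O(nh)$, so $m_B\ge-O(\mu/H)\ge-c_0\mu/100$. This proves item 2.

Item 3 follows from (4) and the input bounds above. Finally, a cycle's probe, sweep, and idle words increase $e$ by $O(n\delta)$ in total, while each active word lowers it by at least $1/2$. The number of active words is therefore $O(1+\sum n\delta)=O(\tau^{3/4})$, where the sum runs over cycles. $\square$

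## 5 From Curves to Orders

### 5.1 Every passing curve is attained

**Proof of Theorem 1(b).** Fix the recurrence and work first in its game from Section 4. Let $f$ pass the test, and define

$$g(\tau)=\sum_{k\ge0}\lambda_k\min\{\tau/2^k,\,2^k/\tau\}^{1/2},\qquad
\beta(\tau)=\min\Bigl\{\varepsilon(\tau/\tau_0)^{1/4},\ \sqrt{\varepsilon^2+\eta g(\tau)}\Bigr\}.\tag{13}$$

Since $\lambda_k=O(k+1)$, we have $g(\tau)=O(\log\tau)$. The second entry of the minimum is therefore eventually the smaller.

In $\int_{\tau_0}^\tau g(s)\,ds/s$, an index with $2^k\le\tau$ contributes at most $4\lambda_k$. Any other index contributes at most $2\lambda_k\sqrt{\tau/2^k}$. By (2), the integral is $O(\log\tau)$. So the last condition in (7) holds for every sufficiently small $\eta>0$, and the other two hold by construction.

Give the cycle that starts in round $t$, at clock $\tau$, the size

$$n=\Bigl\lfloor\min\Bigl\{D(t),\ \frac{\varepsilon\sqrt\tau}{1+\beta(\tau)}\Bigr\}\Bigr\rfloor\ge1,$$

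and choose its words by Proposition 1. Then $D_T\le8D(T)$. If $D\equiv1$, every cycle is a permutation, and item 4 bounds the number that differ from the idle one.

Let $2^k\le T<2^{k+1}$ be large. By doubling and (7), all cycles meeting $[T/2,T]$ have the same $\mu$ up to constant factors. Let $\mu_T$ be the smallest of these values. Each such cycle satisfies

$$\mu\ge\tfrac12\min\{D(t)\beta/\sqrt\tau,\ \varepsilon^2/2\},\qquad D(t)=\Omega(D(2^k)),\qquad\beta^2=\Omega(1+\lambda_k),\qquad\tau=\Theta(2^k).$$

Since $f$ is bounded, $\mu_T=\Omega(f(T)+T^{-1/2})$.

Cycles near round $t$ have length $O(\sqrt t)$. So in all but finitely many cycles the weights vary by at most a factor two. By item 2, each such cycle satisfies $\sum w_tm_{B,t}=\Omega(\mu\sum w_t)$, because $n/2-2\cdot9n/100>n/4$.

The cycles contained in $[T/2,T]$ carry a constant fraction of $W_T$. The first epoch and the finitely many exceptional cycles subtract $O(1)$. An unfinished final cycle subtracts $O(\mu_Tw_T\sqrt T)$. Both losses are $o(\mu_TW_T)$, so $\bar m_B=\Omega(\mu_T)$. Since $\bar z\to0$, Equation (5) gives $\operatorname{expl}_T=\Omega(f(T))$.

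The game depends on the recurrence only through Lemma 1, and does not depend on $p$, $D$, or $f$. Let $\Gamma$ begin with a public fair coin, always evaluated exactly, that selects the RM version or the RM+ version. The two versions share the nine labels. Regret matching is scale invariant, so each version runs as before. Exploitability in $\Gamma$ is the mean of their two nonnegative exploitabilities. $\square$

### 5.2 The debit budget cannot be enlarged for free

Debit-Budgeted CFR (DB-CFR) charges each block for two errors. The first is the largest coordinate by which the block's delivered feedback underestimates its exact feedback, summed over rows. The second is the total of the payoff decreases caused by player zero's updates. A planner may choose a partial block only if the accumulated charge $Q$ is within a budget $b(T)$. Otherwise the block uses complete coverage, that is, exact feedback from $u$.

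Guo and Ye (2026, Proposition 1, Theorem 1, and the proof of Theorem 2) show that complete blocks have charge zero. With uniform weights, they also show $\operatorname{expl}_T=O((\sqrt T+Q_T)/T)$ at block boundaries.

**Corollary 3 (Exact budget dependence).** Consider DB-CFR with RM or RM+, uniform weights, immediate settlement, and blocks of $N$ rounds, where each partial block is a permutation of the labels. Let $b(T)=\sqrt T\log^\gamma T$ with $\gamma>0$, and put $\theta=\min\{\gamma,1/2\}$. Every run has

$$\operatorname{expl}_T=O(T^{-1/2}\log^\theta T).$$

For each recurrence, some fixed game and planner attain this order infinitely often.

**Proof.** The row errors of a partial block would sum to zero if the strategies were frozen. Counterfactual values and payoffs are Lipschitz in the strategies. A block's charge is therefore at most a game-dependent constant times its motion. Equation (3), whose proof also covers complete rounds, gives $Q_T=O(\sqrt{T\log T})$. The admission rule gives $Q_T\le b(T)+O(1)$. Averages move by $O(1/T)$ within a block, so the upper bound holds for all $T$.

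For the lower bound, use the recurrence's game from Section 4. Take $D\equiv1$. Set $f(2^k)=k^\theta2^{-k/2}$ when $k$ is a power of two, and $f=0$ elsewhere. Whenever a partial block is allowed, the planner plays the next epoch of the order from Section 5.1.

In (13), $g(\tau)=O(\log^{2\theta}\tau)$. By item 3 of Proposition 1, the first $t$ partial rounds incur charge $O(\sqrt t\,(1+\sqrt\eta\log^\theta t))$. For small $\eta$, this is below $b(t)$ for all large $t$.

The first block is allowed because the account is empty. A later complete block occurs between cycles, where $z=0$ and $m_B<0$. It gives $A,B,C,E$ zero input and only reinforces the pure choices of the other rows. Thus it merely pauses the construction. Since $b$ increases to infinity, there are finitely many pauses. They change the averages by $O(1/T)$, so the lower bound persists. $\square$

## 6 Related Work

The closest work is Guo and Ye (2026). The feedback model, the transfer bound (1), and the potential argument behind (3) are theirs. Their product-scale example already gives the failure at $D(T)=\sqrt T$ in Corollary 2(b) for RM+ with uniform weights. We lower the discrepancy needed for nonconvergence to its exact threshold, and cover signed RM and exact balance.

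Monte Carlo CFR and Public Chance Sampling rely on unbiased estimates (Lanctot et al., 2009; Johanson et al., 2012). Li, Chen, and Huang (2026) use persistent low-discrepancy chance streams inside External Sampling. Their global convergence guarantee concerns a variant that resets the streams. Bernasconi et al. (2025) separate random-order from independent inputs in online learning, in a different model.

Farina et al. (2023) destabilize RM+ with growing losses that are prescribed externally and rescaled to the horizon. Our oscillating row uses the same principle, but must generate its losses by self-play in one fixed game, infinitely often. Dewasurendra and Jayawardhana (2026) bound the squared path of RM+ in potential games. Nguyen et al. (2026) show that alternating predictive RM+ can fail even with exact feedback. The active words adapt commutator steering from nonholonomic control (Murray and Sastry, 1993).

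## 7 Limitations and Conclusion

**Conclusion.** Equation (2) describes exactly what a discrepancy bound guarantees for alternating CFR and CFR+ on a fixed game. The learner has a logarithmic budget of squared motion. A balanced order can distribute that budget across dyadic scales as it chooses and convert it into exploitability. Spreading the budget evenly gives the rate $D(T)/\sqrt T$. Saving it for rare scales gives the additional factor $\sqrt{\log T}$.

**Scope and limitations.** The results concern one label per round, shared by both players, with polynomial weights for RM+ and uniform weights for RM. They are asymptotic statements in exact arithmetic. The game is artificial, and its constants are large and unoptimized. The lower bounds choose the order, so they do not show that every balanced order is slow. In particular, we have not settled whether a strictly persistent order, or independent reshuffling, can attain the logarithm on a fixed game.

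## A Proof Details: Initialization

**Proof of Lemma 1.** Below each action of each core row, add one two-action row per label, owned by the same player. Call these rows *fuses*. When several rows follow an action, a uniform private lottery selects which one is visited. Divide payoffs by the corresponding lottery probabilities, so that the values of these rows add to the value of the action.

The fuse for label $j$ has a free action and an action that costs its owner $2k>0$ when the label is $j$. The rational number $k$ is chosen separately for each fuse.

A fuse receives zero input until its label first occurs. In that round it is uniform, so it subtracts $k$ from the value of the action above it. Its update leaves positive regret only on the free action. Afterward it always takes that action and contributes zero, under partial or complete feedback. Its cost does not depend on the opponent's moves, so it never affects the opponent's regrets. This proves items 2 and 3.

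Any rational number is a difference of two positive rationals. We can therefore give each core row any prescribed rational input in each round of the first epoch. Choose the fuse costs round by round, treating $C,E$ first, then $B$, and then $A,V$. No later choice alters an input already set.

Give $V$ an input favoring passing in round one, and zero for the rest of the epoch. For a row with prescribed state $(d,\sigma)$, use the input $d+\sigma>0$ in round one. Its regrets become $(\sigma+d,-\sigma-d)$ under RM and $(\sigma+d,0)$ under RM+. In both cases it now plays $+$.

In round two, use the input $-\sigma$ under RM and $(d-\sigma)/2$ under RM+. The regrets become $(\sigma+d,\sigma-d)$, as required. Zero inputs for the rest of the epoch preserve this state. $\square$
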